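\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\hD}{\widehat{\Delta}}

\title{Randomised Boltzmann Exploration for an Optimal Reduction\\ of Reinforcement Learning to Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contextual bandits can be solved with optimal regret using nothing but offline regression. We show that the same holds for episodic reinforcement learning. Our method is Boltzmann exploration in which the inverse temperature is drawn from an exponential distribution once per episode. With $K$ actions, horizon $H$ and any Bellman complete class of $N$ value functions per step, its expected regret over $T$ episodes is $O(H^2\sqrt{K^HT\log N\log K\log T})$, and it solves only $O(H\log T)$ least squares problems. No further assumption is made on the states or the dynamics. The bound is minimax optimal up to factors polylogarithmic in $K^H$ and $T$. To our knowledge, the best earlier rate for a regression-based method in this generality was $T^{2/3}$. We also prove that the usual annealed rules, which randomise separately at each step, cannot have a regret exponent below $H/(H+1)$.
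\end{abstract}

\section{Introduction}
Many decision problems take place over several stages. A treatment is adjusted as a patient responds, and each stage of a manufacturing process is set after the previous one has been inspected. What is observed between stages is often too rich to tabulate, so the value of each decision has to be predicted by a model. As every trial has a cost, the model should be learned with as little regret as possible.

The usual practice is to fit action values by regression and then perturb the greedy action at random. This works with any model that can be trained by supervised learning. For a single stage, which is the \emph{contextual bandit} problem, it loses nothing. Simchi-Levi and Xu \cite{falcon} proved that offline regression suffices for optimal regret, settling a question that went back to \cite{agarwal12}.

For two or more stages there has been a gap. Methods based on global optimism have $\sqrt T$ regret with general value classes \cite{golf,coverage}. However, they solve a non-convex constrained problem over all stages at once, which is not known to reduce to regression. Dann et al.\ \cite{dann} point to the lack of methods that are both computationally and statistically efficient in the worst case, and analyse regression with simple exploration rules instead. Without additional structure, the best rate we know of for a regression-based method is $T^{2/3}$. We therefore ask whether episodic reinforcement learning can be reduced to offline regression at the minimax optimal regret.

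We show that it can, using an idea from Bayesian optimisation. Berk et al.\ \cite{berk} draw the trade-off parameter of GP-UCB from a gamma distribution, and use the moment generating function to average an exponentially small term over this draw. We do the same with the inverse temperature of Boltzmann exploration, and share one draw across the steps of an episode. At a fixed temperature, a trajectory is exponentially unlikely in the sum of its estimated action gaps. After averaging, its probability decays only as the reciprocal of this sum. This is the property on which the single-stage reduction rests, and it now holds for whole trajectories.

Our contributions are:
\begin{itemize}
\item A reduction from episodic reinforcement learning to any offline regression method: \emph{randomised Boltzmann exploration} (RBE).
\item A regret bound for RBE under either Bellman completeness or realisability of all policy values. The number of episodes need not be known.
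\item Lower bounds showing that the resulting rate is nearly minimax optimal, and that annealed step-wise exploration cannot attain it.
\end{itemize}

\section{Background}
This section describes the learning problem, the regression assumption and earlier exploration rules.

\subsection{Episodic Reinforcement Learning}
A Markov decision process (MDP) has measurable state spaces $\cS_1,\dots,\cS_H$ and a set $\cA$ of $K\ge2$ actions. An episode starts from a state $s_1$ drawn from a fixed distribution. At step $h$ the learner sees $s_h$ and chooses $a_h$. A reward $r_h\in[0,1]$ and the next state are then drawn from an unknown distribution that depends on $(h,s_h,a_h)$. Rewards are normalised so that $\sum_hr_h\le1$ almost surely.

Policies may be randomised and may depend on the history. We write $\E_\pi$ for the expectation over a fresh episode under $\pi$. Let $J(\pi)=\E_\pi\sum_hr_h$, let $\pi^*$ be an optimal policy, and let $\Delta(\pi)=J(\pi^*)-J(\pi)\in[0,1]$. If $\pi_t$ is used in episode $t$, the \emph{regret} is
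\begin{equation}
R_T=\sum_{t=1}^T\Delta(\pi_t).
\end{equation}
For a Markov policy $\pi$, let $Q^\pi_h(s,a)$ be the expected reward from step $h$ onwards when $a$ is taken at $s$ and $\pi$ is followed afterwards. The Bellman operator is
\[
(\mathcal T_hf)(s,a)=\E\big[r_h+\max_{a'}f(s_{h+1},a')\mid s_h=s,\ a_h=a\big].
\]
All functions at step $H+1$ are zero. We put $\ell=1+\log K$ and $\log_+x=\max\{0,\log x\}$.

\subsection{Regression Oracles}
Action values are fitted backwards from step $H$. Given the estimates for later steps, there are two standard regression targets at step $h$. The \emph{one-step target} $y=r_h+\max_af_{h+1}(s_{h+1},a)\in[0,2]$ is that of fitted Q-iteration \cite{munos}. The \emph{roll-out target} $y=\sum_{j\ge h}r_j\in[0,1]$, with greedy actions after step $h$, is that of policy search by dynamic programming \cite{psdp}. We allow either one, provided that its regression problems are well specified.

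\begin{assumption}\label{ass}
For each step $h$ there is a class $\cF_h$ and an oracle with the following properties.
\begin{enumerate}
\item[(a)] Suppose that the oracle receives $n$ i.i.d.\ examples $((s,a),y)$, with $y$ in the range of the chosen target and with $q(s,a)=\E[y\mid s,a]$ in $\cF_h$. Then it returns $f:\cS_h\times\cA\to[0,1]$ such that $\E(f(s,a)-q(s,a))^2\le\cE(n)$. The expectation is over the examples and a fresh input $(s,a)$.
\item[(b)] For one-step targets, $\mathcal T_hf\in\cF_h$ for every possible output $f$ at step $h+1$. For roll-out targets, $Q_h^\pi\in\cF_h$ for every deterministic Markov policy $\pi$.
\end{enumerate}
\end{assumption}

When the oracle is least squares over $\cF_h$, the one-step condition is \emph{Bellman completeness}, as assumed in \cite{dann,golf,coverage}. We take $\cE(n)\ge1/n$ throughout, enlarging it if necessary.

\subsection{Exploration Rules}
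An estimate $f=(f_1,\dots,f_H)$ with values in $[0,1]$ defines \emph{gaps}, their sum along an episode, and an \emph{estimated regret}:
\begin{equation}
g^f_h(s,a)=\max_{a'}f_h(s,a')-f_h(s,a),\qquad G_f=\sum_{h=1}^Hg_h^f(s_h,a_h),\qquad \hD_f(\pi)=\E_\pi G_f .
\end{equation}
The greedy policy $\pi_f$ takes an action of zero gap, with ties broken in a fixed order. The \emph{Boltzmann policy} $\pi_{f,\beta}$ takes action $a$ with probability proportional to $\exp(\beta f_h(s,a))$. A small inverse temperature $\beta$ favours exploration and a large one favours exploitation. Since the normalising sum of the terms $e^{-\beta g^f_h(s,a)}$ is at most $K$,
\begin{equation}\label{eq:boltz}
\pi_{f,\beta}(a\mid s)\ge K^{-1}\exp\big(-\beta g_h^f(s,a)\big).
\end{equation}

\subsubsection{Myopic Exploration}
Scheduling $\beta$ is delicate even for bandits \cite{boltzmann}, and regret bounds for tabular Boltzmann Q-learning are recent \cite{singh}. With function approximation, the worst-case guarantees of \cite{dann} pay a factor $(K/\varepsilon)^H$ for $\varepsilon$-greedy exploration and $(Ke^\beta)^H$ for Boltzmann exploration. A better dependence on $T$ comes from playing uniformly for $n$ episodes and then committing. By the standard analysis of fitted Q-iteration \cite{munos,chen}, classes of size $N$ then give regret $n+\mathrm{poly}(H)\,T\sqrt{K^H\log N/n}$. This is of order $T^{2/3}$ for the best $n$.

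\subsubsection{Inverse Gap Weighting}
For $H=1$, optimal regret is obtained by playing each action with probability roughly inverse to its gap \cite{abe,squarecb,falcon}. Reductions to offline estimation are also known for contextual MDPs, with bounds that depend on the number of states \cite{qian,levy}, and for model-based learning with a planning oracle \cite{hu}. Exploration bonuses can be computed by regression when the class has a small eluder dimension \cite{wang}. These results do not cover arbitrary value classes on arbitrary state spaces. Applying inverse gap weighting at each step does not do so either, as \textbf{Theorem \ref{thm:stepwise}} will show.

\section{Proposed Method}
We now define RBE and bound its regret in terms of the error of the oracle.

\subsection{Randomised Boltzmann Exploration}
Let $p_{f,\theta}$ be the policy that draws $\beta$ once from $\Gamma(1,\theta)$, the exponential distribution with mean $\theta$, and then follows $\pi_{f,\beta}$. The moment generating function of this distribution gives
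\begin{equation}\label{eq:mgf}
\E_\beta\prod_{h=1}^He^{-\beta g_h}=\frac1{1+\theta\sum_hg_h}\qquad\text{for all }g_1,\dots,g_H\ge0 .
\end{equation}
Independent draws at each step would give $\prod_h(1+\theta g_h)^{-1}$ instead. We will need $\theta$ of order $\sqrt T$. For fixed $K$ and $H$, a path with $H$ gaps of constant size is then tried with probability of order $T^{-1/2}$ under a shared draw, but only $T^{-H/2}$ under independent draws.

\textbf{Algorithm \ref{alg}} runs in epochs of doubling length. Each epoch explores with the previous estimate and fits a new one, using one batch of episodes for each step.

\begin{algorithm}[ht]
\caption{Reinforcement Learning with RBE}\label{alg}
\textbf{Input}: regression oracles, a choice of target, scale parameters $\theta_1,\theta_2,\ldots>0$
\begin{algorithmic}[1]
\STATE Set $f^1=0$.
\FOR{$m=1,2,\dots$}
\FOR{$h=H$ down to $1$}
\FOR{each of $2^m$ episodes}
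\STATE Draw $\beta$ from $\Gamma(1,\theta_m)$.
\STATE Follow $\pi_{f^m,\beta}$ at steps $1,\dots,h$, and act greedily for $f^{m+1}_j$ at each step $j>h$.
\STATE Record $(s_h,a_h)$ and its target $y$. A one-step target uses $f^{m+1}_{h+1}$.
\ENDFOR
\STATE Let $f_h^{m+1}$ be the output of the oracle on these $2^m$ examples.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The random trade-off parameter and the use of its moment generating function come from \cite{berk}. The analysis in that paper was later corrected and sharpened by Takeno et al.\ \cite{takeno}, and we do not rely on the theorems of either. Randomly drawn exploration rates and temporally persistent exploration have also been used in deep reinforcement learning \cite{mnih,dabney}.

\subsection{Theoretical Analysis}
As in the single-stage analyses of \cite{monster,falcon}, we show by induction that estimated and true regret are comparable for all policies at once.

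Fix an epoch $m$, and write $f=f^m$, $f'=f^{m+1}$, $\theta=\theta_m$ and $p=p_{f,\theta}$. Let $q_h$ be the regression function of batch $h$. It equals $\mathcal T_hf'_{h+1}$ for one-step targets and $Q_h^{\pi_{f'}}$ for roll-out targets. Define the regression errors
\[
b_h=f_h'-q_h,\qquad \epsilon_{m,h}^2=\E_p\,b_h(s_h,a_h)^2,\qquad \epsilon_m^2=\frac1H\sum_{h=1}^H\epsilon^2_{m,h}.
\]
For $0\le j\le H$, let $\pi^{(j)}$ follow $\pi$ for the first $j$ steps and $\pi_{f'}$ afterwards. Thus $\pi^{(H)}=\pi$, and batch $h$ is collected by $p^{(h)}$. Until \textbf{Theorem \ref{thm:main}}, every statement holds for each realisation of $f$ and $f'$. It may therefore be applied to policies that depend on the data.

We begin by decomposing the difference between true and estimated regret. The argument is the telescoping behind the performance difference lemma \cite{kakade} and its analogue for Bellman residuals \cite{xiejiang}.

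\begin{lem}\label{lem:decomp}
There is a number $v$, not depending on $\pi$, such that every policy $\pi$ satisfies
\begin{equation}\label{eq:decomp}
\big|\Delta(\pi)-\hD_{f'}(\pi)-v\big|\le\sum_{h=1}^H\E_\pi|b_h(s_h,a_h)|+\sum_{h=1}^H\E_{\pi^{(h-1)}}|b_h(s_h,a_h)| .
\end{equation}
\end{lem}
\begin{proof}
Let $a'_h(s)$ be the action of $\pi_{f'}$. Put $V_h(s)=f_h'(s,a_h'(s))$ for one-step targets and $V_h(s)=q_h(s,a'_h(s))$ for roll-out targets. In both cases $q_h(s,a)=\E[r_h+V_{h+1}(s_{h+1})\mid s_h=s,a_h=a]$. Hence
\[
\E V_1(s_1)-J(\pi)=\sum_{h=1}^H\E_\pi\big[V_h(s_h)-r_h-V_{h+1}(s_{h+1})\big]=\sum_{h=1}^H\E_\pi\big[V_h(s_h)-q_h(s_h,a_h)\big].
\]
For one-step targets, $V_h(s)-q_h(s,a)=g_h^{f'}(s,a)+b_h(s,a)$. For roll-out targets there is the additional term $-b_h(s,a'_h(s))$. The law of $(s_h,a'_h(s_h))$ under $\pi$ is the law of $(s_h,a_h)$ under $\pi^{(h-1)}$. The claim follows with $v=J(\pi^*)-\E V_1(s_1)$.
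\end{proof}

The oracle controls $b_h$ under $p$, whereas \eqref{eq:decomp} involves other policies. To pass between them, let $\kappa\ge K$ be any number such that
\begin{equation}\label{eq:kappa}
\E_\pi\big[e^{-\beta G_f}u(s_h,a_h)\big]\le\kappa\,\E_{\pi_{f,\beta}}\big[u(s_h,a_h)\big]
\end{equation}
for all estimates $f$, policies $\pi$, steps $h$, numbers $\beta\ge0$ and measurable $u\ge0$. This places no restriction on the MDP.

\begin{lem}\label{lem:kappa}
In every MDP, \eqref{eq:kappa} holds with $\kappa=K^H$. If, for each $h$, the law of $s_h$ under any policy is at most $C$ times its law under any other, then it holds with $\kappa=CK$.
\end{lem}
\begin{proof}
Take densities with respect to the law of an episode with uniformly random actions. The transition and reward probabilities cancel. The density for $\pi$ is at most $K^H$, and by \eqref{eq:boltz} the density for $\pi_{f,\beta}$ is at least $e^{-\beta G_f}$. This proves the first claim.

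For the second, \eqref{eq:boltz} gives $e^{-\beta G_f}\le K\pi_{f,\beta}(a_h\mid s_h)$. The left side of \eqref{eq:kappa} is thus at most $K\,\E_\pi\sum_a\pi_{f,\beta}(a\mid s_h)u(s_h,a)$. Replacing the law of $s_h$ by its law under $\pi_{f,\beta}$ costs a factor $C$.
\end{proof}

The next theorem bounds each term of the decomposition, as well as the cost of exploring. It is the only place where the distribution of $\beta$ is used.

\begin{theorem}\label{thm:transfer}
For every policy $\pi$ and step $h$,
\begin{equation}\label{eq:transfer}
\E_\pi|b_h(s_h,a_h)|\le\epsilon_{m,h}\sqrt{\kappa\big(1+\theta\hD_f(\pi)\big)} .
\end{equation}
Moreover,
\begin{equation}\label{eq:cost}
\hD_f(p)\le H\ell\,\frac{2+\log_+\theta}{\theta}.
\end{equation}
\end{theorem}
\begin{proof}
Apply \eqref{eq:kappa} with $u=b_h^2$, and integrate over $\beta\sim\Gamma(1,\theta)$ with $\pi$ fixed. By \eqref{eq:mgf},
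\[
\E_\pi\left[\frac{b_h(s_h,a_h)^2}{1+\theta G_f}\right]\le\kappa\,\E_p\,b_h(s_h,a_h)^2=\kappa\,\epsilon_{m,h}^2 .
\]
By the Cauchy--Schwarz inequality, $(\E_\pi|b_h|)^2$ is at most the left side multiplied by $\E_\pi[1+\theta G_f]$. This proves \eqref{eq:transfer}.

For \eqref{eq:cost}, fix a state with gaps $g(a)\in[0,1]$, and let $\bar g$ be the mean gap under the Boltzmann distribution. The entropy of this distribution is $\beta\bar g+\log\sum_ae^{-\beta g(a)}$ and is at most $\log K$. The sum is at least one because some gap is zero. Therefore $\bar g\le\min\{1,(\log K)/\beta\}\le\ell\min\{1,1/\beta\}$ at every state, and so $\hD_f(p)\le H\ell\,\E\min\{1,1/\beta\}$.

The density of $\beta$ is at most $1/\theta$. If $\theta\ge1$, the ranges $[0,1]$, $[1,\theta]$ and $[\theta,\infty)$ contribute at most $1/\theta$, $(\log\theta)/\theta$ and $1/\theta$ to the last expectation. If $\theta<1$, the expectation is at most $1\le2/\theta$.
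\end{proof}

We call an estimate $f$ \emph{$\alpha$-accurate} if every policy $\pi$ satisfies
\[
\hD_f(\pi)\le2\Delta(\pi)+\alpha\qquad\text{and}\qquad\Delta(\pi)\le2\hD_f(\pi)+\alpha .
\]
Next, we show how accuracy passes from one epoch to the next.

\begin{theorem}\label{thm:step}
If $f$ is $\alpha$-accurate, then $f'$ is $\alpha'$-accurate with
\begin{equation}\label{eq:rec}
\alpha'=\frac\alpha4+\frac1{4\theta}+64H^2\kappa\theta\epsilon_m^2 .
\end{equation}
In addition, $\Delta(\pi^{(j)})\le2\Delta(\pi)+\alpha'$ for all $\pi$ and $j$.
\end{theorem}
\begin{proof}
Let $\zeta=\alpha'/4$ and $W(\pi)=\max_{0\le j\le H}\Delta(\pi^{(j)})\in[0,1]$. Since $f$ is $\alpha$-accurate, $\hD_f(\pi^{(j)})\le2W(\pi)+\alpha$ for every $j$. We insert \eqref{eq:transfer} into \eqref{eq:decomp} and use $\sum_h\epsilon_{m,h}\le H\epsilon_m$. Together with $2xy\le16x^2+y^2/16$, this gives
\begin{align}
\big|\Delta(\pi)-\hD_{f'}(\pi)-v\big|
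&\le2H\epsilon_m\sqrt{\kappa\theta}\,\sqrt{1/\theta+\alpha+2W(\pi)}\nonumber\\
&\le16H^2\kappa\theta\epsilon_m^2+\frac{1/\theta+\alpha+2W(\pi)}{16}
\ \le\ \zeta+\frac{W(\pi)}4 .\label{eq:two}
\end{align}

Put $S(\pi)=\hD_{f'}(\pi)+v+\zeta$. Greedy actions have zero gap, so $\hD_{f'}(\pi^{(j)})\le\hD_{f'}(\pi)$. Also $(\pi^{(j)})^{(i)}=\pi^{(\min\{i,j\})}$, so $W(\pi^{(j)})\le W(\pi)$. Applying \eqref{eq:two} to $\pi^{(j)}$ therefore gives $\Delta(\pi^{(j)})\le S(\pi)+W(\pi)/4$. Maximising over $j$, we obtain
\begin{equation}\label{eq:W}
W(\pi)\le\tfrac43S(\pi).
\end{equation}
The other side of \eqref{eq:two} now gives $\Delta(\pi)\ge S(\pi)-2\zeta-S(\pi)/3$, that is,
\begin{equation}\label{eq:S}
S(\pi)\le\tfrac32\Delta(\pi)+3\zeta .
\end{equation}

Taking $\pi=\pi_{f'}$ in \eqref{eq:W} shows that $v+\zeta\ge0$. Taking $\pi=\pi^*$ in \eqref{eq:S} shows that $v+\zeta\le3\zeta$. Consequently, for every $\pi$,
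\[
\hD_{f'}(\pi)\le S(\pi)\le\tfrac32\Delta(\pi)+3\zeta,\qquad
\Delta(\pi)\le W(\pi)\le\tfrac43\hD_{f'}(\pi)+4\zeta ,
\]
so $f'$ is $4\zeta$-accurate. Finally, \eqref{eq:W} and \eqref{eq:S} give $W(\pi)\le2\Delta(\pi)+4\zeta$.
\end{proof}

Summing over the epochs gives the regret bound. Let $T\ge\max\{H,2\}$, and let $M$ be the epoch that contains episode $T$. Since $H(2^M-2)<T$, we have $2^M\le3T/H$. In particular, at most $H\log_2(3T)$ oracle calls are made.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, RBE with any deterministic scale parameters satisfies
\begin{equation}\label{eq:main}
\E R_T\le9H+H\sum_{m=1}^M2^m\left[\frac{10H\ell(1+\log_+\theta_m)}{\theta_m}+640H^2\kappa\theta_m\cE(2^m)\right].
\end{equation}
In particular, if
\begin{equation}\label{eq:theta}
\theta_m=\sqrt{\frac{m\ell}{H\kappa\,\cE(2^m)}},
\end{equation}
then
\begin{equation}\label{eq:tuned}
\E R_T\le9H+660H^{5/2}\sqrt{\kappa\ell M}\sum_{m=1}^M2^m\sqrt{\cE(2^m)} .
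\end{equation}
The choice $\kappa=K^H$ is valid in every MDP.
\end{theorem}
\begin{proof}
We may let the algorithm finish epoch $M$, as this can only increase the regret. The estimate $f^1=0$ is $1$-accurate. Set $\alpha_1=1$ and $\alpha_{m+1}=\alpha_m/4+u_m$, where $u_m=1/(4\theta_m)+64H^2\kappa\theta_m\epsilon_m^2$. By Theorem \ref{thm:step}, each $f^m$ is $\alpha_m$-accurate. The policy $p^{(h)}$ used in batch $h$ of epoch $m$ then satisfies
\begin{equation}\label{eq:episode}
\Delta(p^{(h)})\le2\Delta(p)+\alpha_{m+1}\le4\hD_{f^m}(p)+2\alpha_m+\alpha_{m+1}.
\end{equation}

Let $X$, $Y$ and $U$ be the sums over $1\le m\le M$ of $2^m\alpha_m$, $2^m\alpha_{m+1}$ and $2^mu_m$ respectively. Then $X\le2+2Y$ and $Y=X/4+U$. Hence $Y\le1+2U$ and $X\le4+4U$, so that $2X+Y\le9+10U$. Epoch $m$ has $H2^m$ episodes. By \eqref{eq:cost} and \eqref{eq:episode},
\[
R_T\le9H+H\sum_{m=1}^M2^m\left[\frac{4H\ell(2+\log_+\theta_m)+5/2}{\theta_m}+640H^2\kappa\theta_m\epsilon_m^2\right].
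\]

Now condition on everything that precedes batch $h$ of epoch $m$. This fixes $f^m$ and $f^{m+1}_{h+1},\dots,f^{m+1}_H$. The examples of the batch are i.i.d., and their inputs have the law of $(s_h,a_h)$ under $p$. Their regression function is $q_h$, which lies in $\cF_h$ by Assumption \ref{ass}(b). Thus $\E\epsilon_m^2\le\cE(2^m)$. Since $5/2\le2H\ell$, we obtain \eqref{eq:main}.

For the choice \eqref{eq:theta}, the inequalities $\ell\le K\le\kappa$ and $\cE(2^m)\ge2^{-m}$ give $\theta_m\le\sqrt{m2^m}\le2^m$. Hence $1+\log_+\theta_m\le2m$. The bracket in \eqref{eq:main} is then at most $660\sqrt{H^3\kappa\ell m\,\cE(2^m)}$, which proves \eqref{eq:tuned}.
\end{proof}

\section{Results}
This section applies Theorem \ref{thm:main} to particular oracles and compares the outcome with lower bounds. All of the results are theoretical.

\subsection{Selection of the Trade-off Parameter}
The schedule \eqref{eq:theta} does not depend on $T$. If $\cE(n)=Ln^{-2a}$ with $L\ge1$ and $0<a\le1/2$, the sum in \eqref{eq:tuned} is geometric. With a universal implied constant,
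\begin{equation}\label{eq:power}
\E R_T=O\Big(H^{3/2+a}\sqrt{\kappa\ell L\log T}\;T^{1-a}\Big).
\end{equation}
Up to a logarithmic factor, the regret per episode thus decays at the same rate as the root mean squared error of the oracle.

The exponent does not depend on careful tuning. When $a=1/2$, the bound \eqref{eq:main} with $\theta_m=c\,2^{m/2}$ grows as $\sqrt T\log T$ for every constant $c>0$. This choice requires no knowledge of $\kappa$ or $L$.

\subsection{Least Squares over a Finite Class}
\begin{cor}\label{cor:finite}
Let each $\cF_h$ contain at most $N$ functions with values in $[0,1]$, where $N\ge2$. Suppose that the classes are Bellman complete, or that they contain $Q^\pi_h$ for every deterministic Markov policy. Then RBE with least squares, the corresponding target and the schedule \eqref{eq:theta} for $\kappa=K^H$ satisfies
\[
\E R_T=O\Big(H^2\sqrt{K^H\,T\log N\,\log K\,\log T}\Big).
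\]
\end{cor}
\begin{proof}
We recall the standard bound for least squares. Fix $f\in\cF_h$ and let $Z=(f-y)^2-(q-y)^2$ on one example. Then $\E Z=\E(f-q)^2=:\mu\le1$ and $|Z|\le4|f-q|$. So $\mathrm{Var}\,Z\le16\mu$ and $|Z-\mu|\le5$. By Bernstein's inequality, the empirical loss of $f$ is at most that of $q$ with probability at most $e^{-n\mu/36}$.

By a union bound, the mean squared error of the least squares fit exceeds $x$ with probability at most $\min\{1,Ne^{-nx/36}\}$. Integrating over $x$ gives $\cE(n)=36(1+\log N)/n$. Now apply \eqref{eq:power} with $a=1/2$.
\end{proof}

Under the second condition of Lemma \ref{lem:kappa}, $K^H$ can be replaced by $CK$ in both the schedule and the bound. This covers the MDPs of multiplicative action variation $\delta_P$ studied in \cite{dann}, with $C=\delta_P^{H-1}$.

\subsection{Gaussian Process Regression}
The oracle need not be least squares. Let $k$ be a bounded kernel on state-action pairs, with reproducing kernel Hilbert space norm $\|\cdot\|_k$. Its information gain is $\gamma_n=\sup\frac12\log\det(\mathbf I+\mathbf K_n)$, where $\mathbf K_n$ ranges over the kernel matrices of $n$ inputs \cite{srinivas}.

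\begin{cor}
Suppose that $\|Q_h^\pi\|_k\le B$ for every $h$ and every deterministic Markov policy $\pi$, where $B\ge1$. Then RBE with roll-out targets, the Gaussian process oracle defined in the proof and the schedule \eqref{eq:theta} satisfies
\[
\E R_T=O\Big(H^2\sqrt{\kappa\ell\,T\,(B^2+\gamma_{3T})\log T}\Big).
\]
\end{cor}
\begin{proof}
Let $\mu_i$ and $\sigma_i^2$ be the Gaussian process posterior mean and variance after the first $i$ examples $(z_1,y_1),\dots,(z_i,y_i)$, with unit noise variance. Let $\bar\mu_i$ be $\mu_i$ clipped to $[0,1]$. The oracle returns $\frac1n\sum_{i=0}^{n-1}\bar\mu_i$. The identity of Zhdanov and Kalnishkan \cite{zhdanov} states that, for any data,
\[
\sum_{i=1}^n\frac{(y_i-\mu_{i-1}(z_i))^2}{1+\sigma^2_{i-1}(z_i)}=\min_u\Big\{\sum_{i=1}^n(y_i-u(z_i))^2+\|u\|_k^2\Big\}.
\]
As $y_i\in[0,1]$, the clipped loss is at most the unclipped loss and at most one. Hence
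\[
(y_i-\bar\mu_{i-1}(z_i))^2\le\frac{(y_i-\mu_{i-1}(z_i))^2}{1+\sigma_{i-1}^2(z_i)}+\frac{\sigma_{i-1}^2(z_i)}{1+\sigma_{i-1}^2(z_i)} .
\]
The last terms sum to at most $\sum_i\log(1+\sigma_{i-1}^2(z_i))=\log\det(\mathbf I+\mathbf K_n)\le2\gamma_n$. Choosing $u=q$ and taking expectations gives $\sum_{i<n}\E(\bar\mu_i-q)^2\le B^2+2\gamma_n$. By convexity we may take $\cE(n)=(B^2+2\gamma_n)/n$ in \eqref{eq:tuned}.
\end{proof}

Vakili \cite{vakili} asks for the optimal regret of kernel-based reinforcement learning. The corollary gives the rate $\sqrt{T\gamma_T}$, up to a logarithmic factor, when $K$ and $H$ are fixed. It does not address continuous actions or polynomial dependence on $H$.

\subsection{Minimax Optimality}
No algorithm can avoid the factor $K^H$ in Corollary \ref{cor:finite}. The following bound combines the tree construction of \cite{krishnamurthy} with the bandit lower bounds of \cite{auer,agarwal12}. We include the proof to check that the instances satisfy our assumptions.

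\begin{theorem}\label{thm:lower}
Let $D\ge1$ be an integer and let $T\ge DK^H$. There are classes of size at most $(K^H+1)^D$ and a family of MDPs, each satisfying both hypotheses of Corollary \ref{cor:finite}, such that every algorithm has $\E R_T\ge\frac1{32}\sqrt{DK^HT}$ on some member of the family.
\end{theorem}
\begin{proof}
Write $A=K^H$, $n=T/D$ and $\eta=\frac18\sqrt{A/n}\le\frac18$. An episode starts with a context $x$ uniform on $\{1,\dots,D\}$. The state consists of $x$ and the word $w$ of actions taken so far. An MDP is indexed by $z\in(\cA^H\cup\{\bot\})^D$. Its only reward comes at step $H$ and is Bernoulli, with mean $\frac12+\eta$ if the complete word equals $z_x$ and mean $\frac12$ otherwise. Let $\cF_h$ consist of the functions
\[
f_h^z((x,w),a)=\tfrac12+\eta\,\mathbf 1\{z_x\ne\bot\text{ and }wa\text{ is a prefix of }z_x\}.
\]
For $h<H$ we have $\mathcal T_hf^{z'}_{h+1}=f^{z'}_h$ for every $z'$. In the MDP $z$ we also have $\mathcal T_H0=f_H^z$, so the classes are Bellman complete. For a deterministic Markov policy, $Q_h^\pi=f_h^{z'}$. Here $z'_x=z_x$ if $\pi$ completes $z_x$ from its prefix of length $h$, and $z'_x=\bot$ otherwise.

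Draw $z$ uniformly from $(\cA^H)^D$ and fix $x$. Condition on the other coordinates of $z$ and on the sequence of contexts, in which $x$ occurs $n_x$ times. Let $n_{x,w}$ count the episodes with context $x$ and complete word $w$. Write $\E_w$ for the expectation when $z_x=w$. The relative entropy of $\mathrm{Ber}(\frac12)$ with respect to $\mathrm{Ber}(\frac12+\eta)$ is at most $4\eta^2$. The chain rule and Pinsker's inequality give
\[
\E_wn_{x,w}\le\E_\bot n_{x,w}+n_x\eta\sqrt{2\,\E_\bot n_{x,w}} .
\]
Average over $w$, using Jensen's inequality, $\sum_wn_{x,w}=n_x$ and $A\ge2$. The expected regret incurred in context $x$ is then at least $\eta n_x(\frac12-\eta\sqrt{2n_x/A})$.

The count $n_x$ is binomial with mean $n\ge2$, so $\E n_x^{3/2}\le(n^2+n)^{3/4}\le\sqrt2\,n^{3/2}$. Each context therefore contributes at least $\eta n(\frac12-2\eta\sqrt{n/A})=\sqrt{An}/32$. Summing over the $D$ contexts completes the proof.
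\end{proof}

For $N>K^H$, take $D=\lfloor\log N/\log(K^H+1)\rfloor\ge\log N/(4H\log K)$. When $T\ge DK^H$, the lower bound is at least $\frac1{64}\sqrt{K^HT\log N/(H\log K)}$. Corollary \ref{cor:finite} exceeds this by a factor $O(H^{5/2}\log K\sqrt{\log T})$, which is polylogarithmic in $K^H$ and $T$.

\subsection{Comparison with Step-wise Exploration}
Finally, we show that the usual exploration rules cannot match RBE. Let $K=2$. Consider a learner that fits one-step targets by least squares on any selection of its past data, and breaks ties by a fixed order on each class. In episode $t$, independently at each step, it takes the action with gap $g>0$ with probability $\phi_t(g)\le\frac12$.

We call this an \emph{annealed step-wise rule} if $\phi_t(g)$ is deterministic and non-increasing in $t$, and does not depend on $T$ or on the MDP. It may depend on $H$ and on the classes. With their usual decaying schedules, $\varepsilon$-greedy exploration, Boltzmann exploration and inverse gap weighting are all of this form. So is Boltzmann exploration with $\beta\sim\Gamma(1,\theta_t)$ redrawn at every step, for increasing $\theta_t$.

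\begin{theorem}\label{thm:stepwise}
For every $H$ there are ordered classes of size two, Bellman complete for a family of MDPs, with the following property. If an annealed step-wise rule has $\E R_T\le CT^a$ for all $T$ and all MDPs in the family, then $a\ge H/(H+1)$.
\end{theorem}
\begin{proof}
Let $g=1/(2H)$. The MDPs are indexed by $\rho\in(0,1]$ and $\omega\in\{0,1\}$. An episode starts at a state $c_1$ with probability $\rho$, and otherwise at an absorbing state with no reward. At $c_h$, the action \emph{quit} pays $\frac12-(h-1)g$ and leads to the absorbing state. The action \emph{continue} pays nothing and leads to $c_{h+1}$ if $h<H$. At $c_H$ it pays $\omega$.

The optimal action values $Q^\omega$ do not depend on $\rho$. They satisfy $Q^0_h(c_h,\text{continue})=\frac12-hg$ and $Q^1_h(c_h,\text{continue})=1$. The classes $\cF_h=\{Q_h^0,Q_h^1\}$ are Bellman complete in all of these MDPs, and we place $Q_h^0$ first.

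Until a reward of $1$ has been observed, backward induction shows that $Q^0$ fits the data exactly and is the learner's estimate. Under $Q^0$, \emph{continue} has gap $g$ at every $c_h$. It is therefore taken with probability $\phi_t=\phi_t(g)$ at each step.

First take $\rho=1$ and $\omega=0$. The estimate is always $Q^0$, and continuing at $c_1$ loses at least $g$. Thus $Ct^a\ge g\sum_{i\le t}\phi_i\ge gt\phi_t$, which gives
\begin{equation}\label{eq:phi}
\phi_t\le2HC\,t^{a-1}.
\end{equation}

Next let $\Phi=\sum_{t\le T}\phi_t^H$, and take $\omega=1$ and $\rho=1/(2+2\Phi)$. A reward of $1$ is observed within $T$ episodes with probability at most $\rho\Phi\le\frac12$. Until that happens, episode $t$ has regret at least $\rho(1-\phi_t^H)/2\ge\rho/4$. Hence
\[
CT^a\ge\frac{\rho T}8=\frac T{16(1+\Phi)} .
\]
By \eqref{eq:phi}, $1+\Phi=O(T^{\max\{0,\,1-H(1-a)\}}\log T)$. Letting $T\to\infty$ gives $a\ge\min\{1,H(1-a)\}$, and so $a\ge H/(H+1)$.
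\end{proof}

On the same family, Corollary \ref{cor:finite} bounds the regret of RBE by $O(\sqrt{T\log T})$ for each fixed $H$.

\subsection{Conclusion}
Drawing the inverse temperature once per episode reduces episodic reinforcement learning to offline regression. The regret is nearly minimax optimal for general finite value classes, and the number of oracle calls is logarithmic in $T$.

Two limitations remain. The factor $K^H$ is necessary in the worst case, but optimistic methods avoid it in structured problems such as tabular MDPs, and our bound avoids it only when $\kappa$ is small. We also need the regression problems to be well specified. We do not know whether regression suffices for $\sqrt T$ regret when the classes are only assumed to contain the optimal action values.

\end{document}
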